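# Continuous Operatorial Kriging of functional data: rigidity theorems and sharp discretization rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Operatorial Kriging predictor of a Gaussian functional random field is a measurable linear transformation of the data, and need not be continuous. We study when it is, for data on a bounded convex domain with an injective covariance operator. We prove that (a) the predictor is continuous in $L^2$ on all sub-windows of the domain if and only if it is a point-wise Kriging predictor, and (b) if the field is stationary and mean-square continuous in the functional argument, then for almost every window size the predictor is continuous if and only if its weights are scalars, that is, if and only if it is Trace-Kriging. Statement (b) holds in any Hilbert space of distributions that contains the data and has the smooth functions as a dense subspace. We then consider centered stationary curves of Matérn-type smoothness $\nu\ge 1/2$ for which Trace-Kriging is not optimal. For almost every window size, Cokriging of $K$ principal components approximates the Operatorial predictor with mean squared error of exact order $1/K$, whatever the value of $\nu$. The best $K$-dimensional discretization has order $K^{-2\nu}$. Under derivative bounds on the spectral density, piecewise polynomials on a graded mesh attain this order.

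*Keywords:* Geostatistics, functional data, Gaussian processes, measurable linear transformations, Trace-Kriging, principal components

## 1. Introduction

Many georeferenced datasets consist of one curve, surface or image per site. Functional Data Analysis treats these observations as elements of a Hilbert space (Ramsay and Silverman, 2005), and several versions of Kriging are available to predict the element at an unsampled site. They differ in the weights that they allow: scalars (Giraldo et al., 2011; Menafoglio et al., 2013), functions (Giraldo et al., 2010), or continuous linear operators (Nerini et al., 2010).

Menafoglio and Petris (2016) place these predictors in one framework. Their Operatorial Kriging predictor is optimal among all unbiased measurable linear transformations of the data, a class that contains discontinuous maps. They approximate it by Cokriging of finitely many basis coefficients, and suggest principal components for the dimension reduction.

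That theory leaves open whether discontinuous maps are needed for the fields that geostatisticians use, and how accurate the approximations are. Both questions matter in practice, because functional data are smoothed or truncated before they are analyzed. We show that the two questions are governed by one effect at the boundary of the observation window. For fields that are stationary in the functional argument, and for almost every window, it leaves only two possibilities: either scalar weights are exactly optimal, or no continuous operator is.

The work is organized as follows. Section 2 reviews earlier results and summarizes ours, and Section 3 fixes the notation. Sections 4 and 5 prove the rigidity theorems for general and for stationary fields. Section 6 derives the rates of finite-dimensional approximations. Section 7 discusses applications and Section 8 concludes.

## 2. Continuity of Kriging operators: previous work and main contributions

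Let $X_1,\dots,X_n$, $n\ge2$, be the data at sites $\boldsymbol s_1,\dots,\boldsymbol s_n$, and let $X_0$ be the element to be predicted at $\boldsymbol s_0$. Each $X_i$ is a function of an argument $t\in\mathbb R^p$. The Trace-Kriging, point-wise Kriging and continuous operator predictors have the respective forms

$$\sum_{i=1}^n\lambda_iX_i(t),\qquad \sum_{i=1}^n\lambda_i(t)X_i(t),\qquad \sum_{i=1}^n(\Lambda_iX_i)(t),\tag{1}$$

with $\Lambda_i$ bounded. Scalar weights are optimal for separable covariances, an instance of autokrigeability (Wackernagel, 2003). Comparisons among functional Kriging predictors are given by Menafoglio et al. (2016) and Strandberg et al. (2019).

An optimal bounded operator exists precisely when the range of a cross-covariance operator is contained in that of a covariance operator (Douglas, 1966; Klebanov et al., 2021; Mollenhauer et al., 2022). This criterion does not say which fields satisfy it. Particular failures are known. For rational spectra, optimal filters on a finite interval involve Dirac masses at the endpoints (Zadeh and Ragazzini, 1950). Closest to our work, Kneip and Liebl (2020) show that an integral operator generally cannot reconstruct the missing part of a curve optimally, because it cannot reproduce the last observed value. Their argument needs a target that continues the observed curve, and does not cover all bounded operators. Steinwart (2024) proves a different limitation of Hilbert embeddings: the paths of some classical processes lie in no reproducing kernel Hilbert space.

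Our results concern Gaussian fields with an injective covariance operator on a bounded convex domain. Theorem 1 needs no stationarity. It states that Operatorial Kriging is continuous in $L^2$ on all sub-windows only when it has the second form in (1).

Theorem 2 is the key result. If the field is stationary and mean-square continuous in $t$, continuity on one window already forces the first form in (1). This holds outside a null set of window sizes, in a class of Hilbert spaces that includes every Sobolev space containing the data. Nothing is assumed on the spatial dependence, and no spectral density is required.

The proof measures the information carried by a boundary layer of width $h$. A continuous functional draws $o(h)$ of its variance from this layer. A commutator inequality shows that, when this happens, the Kriging operator commutes with differentiation, and Liouville's theorem then makes it scalar. The inequality is in the spirit of Pohozaev identities for nonlocal operators (Ros-Oton and Serra, 2014) and of the displacement structure of Toeplitz matrices (Kailath et al., 1979).

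Theorems 7 and 8 turn this effect into two-sided rates for Matérn-type spectra. To our knowledge, the two characterizations and these rates are new.

## 3. Operatorial Kriging on a window

Let $\Omega\subset\mathbb R^p$ be bounded, open and convex, and let it contain the closed ball of radius $\rho$ centered at the origin. We write $\Omega_T=T\Omega$. By convexity,

$$\overline\Omega_{T-h}+s\subset\Omega_T\qquad\text{for } |s|\le\rho h,\ 0<h<T.\tag{2}$$

A prime denotes the adjoint. The symbols $\langle\cdot,\cdot\rangle_{\mathbb P}$ and $\|\cdot\|_{\mathbb P}$ refer to $L^2(\mathbb P)$. We write $g[u]=\int g\cdot u$, and use the same notation for distributions. Weight functions $u$ defined on a window are extended by zero.

Let $X_0,\dots,X_n$ be jointly Gaussian in a separable Hilbert space $\mathcal H$, with a common unknown mean $m$. Set $q=n-1$ and define the centered contrasts

$$Y=X_0-X_n,\qquad Z=(X_1-X_n,\dots,X_q-X_n).$$

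A measurable linear transformation is a Borel map that is linear on a subspace of full measure. The conditional expectation $\widehat Y=\mathbb E[Y|Z]$ is such a transformation of $Z$ (Mandelbaum, 1984; Luschgy, 1996). A linear predictor $\Lambda$ that obeys the unbiasedness constraint $\Lambda(x,\dots,x)=x$ takes the value $X_n+\Lambda(Z,0)$. Hence the Operatorial Ordinary Kriging predictor is

$$X^*=X_n+\widehat Y.\tag{3}$$

**Problem 1 (Continuous Operatorial Kriging).** *Minimize $\mathbb E\|X_0-\sum_i\Lambda_iX_i\|_{\mathcal H}^2$ over bounded operators $\Lambda_1,\dots,\Lambda_n$ with $\sum_i\Lambda_i=I$.*

The admissible predictors are $X_n+AZ$, with $A=(A_1,\dots,A_q):\mathcal H^q\to\mathcal H$ bounded. Their mean squared error exceeds that of $X^*$ by

$$\mathcal E(A)=\mathbb E\|\widehat Y-AZ\|^2_{\mathcal H}.$$

Conditioning on finitely many coordinates of $Z$ and using martingale convergence gives $\inf_A\mathcal E(A)=0$. Thus Problem 1 has a solution if and only if $\widehat Y=AZ$ almost surely for a bounded $A$. In this case we say that *Kriging is continuous on $\mathcal H$*.

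Kriging on an open window $O$ means that both the data and the target are restricted to $O$. Let $P_O$ be the orthogonal projection of $L^2(\mathbb P)$ onto the closure of $\{Z[w]:w\in C_c^\infty(O)^q\}$. By Gaussianity, the predictor on $O$ satisfies $\widehat Y[u]=P_OY[u]$. We abbreviate $P_T=P_{\Omega_T}$.

## 4. Continuity on all sub-windows: point-wise Kriging

We call *sub-window* any set $x+r\Omega$, $r>0$, contained in $\Omega$, including $\Omega$ itself. Without stationarity, continuity on one window imposes no structure, since one may define $Y=AZ$ for any bounded $A$. Continuity on all sub-windows is much more restrictive.

**Theorem 1.** *Let $X_0,\dots,X_n$ be jointly Gaussian in $L^2(\Omega)$ with a common mean, and let the covariance operator of $(X_1,\dots,X_n)$ be injective. The following are equivalent.*

*(i) Kriging is continuous on $L^2(O)$ for every sub-window $O$.*

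*(ii) On $\Omega$, $X^*(t)=\sum_i\lambda_i(t)X_i(t)$ for some $\lambda_i\in L^\infty(\Omega)$ with $\sum_i\lambda_i=1$.*

Under (ii), $Y-\sum_{i\le q}\lambda_iZ_i$ is independent of $Z$. This remains true after restriction, which gives (i). The following paragraphs prove the converse. By injectivity, $Z[w]=0$ implies $w=0$.

*A chain of windows.* Write $\widehat Y=AZ$ on $\Omega$. Fix a sub-window $O=x+r_0\Omega$ with $\overline O\subset\Omega$. The contraction $t\mapsto x+r_0t$ has a fixed point $t_0\in\Omega$, and the sub-windows $O_r=t_0+r(\Omega-t_0)$ increase from $O$ to $\Omega$ as $r$ runs through $[r_0,1]$.

Take $u\in L^2(O)$ and set $\xi=Y[u]$. By (i), $P_{O_r}\xi=Z[w_r]$ for a unique $w_r\in L^2(O_r)^q$. We show that $V(r)=\|P_{O_r}\xi\|_{\mathbb P}^2$ is constant. Since $\|Z[w_r-w_{r'}]\|^2_{\mathbb P}=|V(r)-V(r')|$, the weight $w_r$ is constant wherever $V$ is.

*Vanishing derivative.* The function $\Phi(r)=r+\mathbb E\|Z\|^2_{L^2(O_r)}$ is continuous and strictly increasing. For $r'<r$,

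$$V(r)-V(r')=\|(I-P_{O_{r'}})Z[w_r]\|_{\mathbb P}^2\le\|Z[w_r1_{O_r\setminus O_{r'}}]\|_{\mathbb P}^2\le\|w_r\|^2_{L^2(O_r\setminus O_{r'})}\big(\Phi(r)-\Phi(r')\big).$$

So the left derivative of $V\circ\Phi^{-1}$ vanishes at every point. Consequently, $V$ is constant on every interval on which it is continuous.

*Exclusion of jumps.* We first observe that

$$r_k\to r\ \text{ and }\ \sup_k\|w_{r_k}\|<\infty\quad\Longrightarrow\quad w_{r_k}\to w_r\ \text{ weakly}.\tag{4}$$

Indeed, a weak limit point $w$ vanishes almost everywhere outside $O_r$. Moreover, $\xi-Z[w]$ is orthogonal to $Z[\phi]$ for each $\phi\in C_c^\infty(O_r)^q$, because the support of $\phi$ eventually lies in $O_{r_k}$. Hence $w=w_r$.

Let $F$ be the closed set of points of $[r_0,1]$ near which $V$ is not constant, and suppose $F\neq\emptyset$. By (4), the sets $\{r\in F:\|w_r\|\le M\}$ are closed. Baire's theorem gives $M$ and a relatively open interval $J$ that meets $F$, such that $\|w_r\|\le M$ on $F\cap J$.

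Each component of $J\setminus F$ has an endpoint in $F\cap J$. On the component $w_r$ is constant, and by (4) it equals its value at that endpoint. Thus $\|w_r\|\le M$ on all of $J$. By (4) again, $V(r)=\langle\xi,Z[w_r]\rangle_{\mathbb P}$ is continuous on $J$, and so constant on $J$. This contradicts $F\cap J\ne\emptyset$.

*Locality.* We conclude that $A'u=w_1=w_{r_0}$ vanishes outside $O$. So each $A_i'$ leaves $L^2(O)$ invariant. Open subsets of $\Omega$ are countable unions of such sub-windows, and measurable sets are countable intersections of open sets up to null sets. Therefore $A_i'$ leaves $L^2(E)$ and $L^2(\Omega\setminus E)$ invariant for every measurable $E$. It follows that $A_i'1_E=1_EA_i'1$. Hence $A_i'$, and with it $A_i$, is multiplication by $\lambda_i=A_i'1$, and $\|\lambda_i\|_\infty\le\|A_i\|$. Together with (3), this proves (ii). $\square$

## 5. Continuity on a single window: Trace-Kriging

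From now on we make the following assumption.

**(S)** The centered process $(X_0-m,\dots,X_n-m)$ is Gaussian, measurable, stationary and mean-square continuous in $t\in\mathbb R^p$.

The mean $m$ may depend on $t$. We set $c_{ij}(t)=\operatorname{Cov}(X_i(t),X_j(0))$. When $c_{ij}(t)=(2\pi)^{-p}\int e^{\mathrm i\tau\cdot t}f_{ij}(\tau)\,d\tau$, we call the matrix $f$ the spectral density. Some statements use a further condition, in which $\preceq$ is the order of Hermitian matrices.

**(D)** A spectral density exists and, for some $\kappa\ge0$, $f(r\tau)\preceq r^\kappa f(\tau)$ for all $\tau$ and all $r\in[1,2]$.

**Definition 1.** *Fix $T_0>0$. A geometry is a separable Hilbert space $\mathcal G$, continuously embedded in the distributions on $\Omega_{T_0}$, in which the restrictions of functions in $C^\infty(\mathbb R^p)$ form a dense subspace. For $T<T_0$, $\mathcal G_T$ is the space of restrictions to $\Omega_T$, with the quotient norm.*

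Examples are $L^2$ and the Sobolev spaces of any real order, including those with a reproducing kernel. Test functions separate the points of $\mathcal G_T$, so they are dense in its dual, and likewise for $\mathcal G$. In particular, if $X_0,\dots,X_n$ belong to $\mathcal G$ almost surely, they are jointly Gaussian elements of $\mathcal G$.

**Theorem 2.** *Assume (S), and let the covariance operator of $(X_1,\dots,X_n)$ on $L^2(\Omega_{T_0})^n$ be injective. Let $\mathcal G$ be a geometry that contains $X_0,\dots,X_n$ almost surely. There is a Lebesgue-null set $\mathcal N$, depending only on $\mathcal G$ and on the law of the observations, such that for $T\in(0,T_0)\setminus\mathcal N$ the following are equivalent.*

*(i) Kriging is continuous on $\mathcal G_T$.*

*(ii) On $\Omega_T$, $X^*=\sum_i\lambda_iX_i$ for real constants with $\sum_i\lambda_i=1$. That is, Operatorial Kriging equals Trace-Kriging.*

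*(iii) There are real constants with $\sum_i\lambda_i=1$ such that, for every $t\in\Omega_T-\Omega_T$, the quantity $c_{0j}(t)-\sum_{i=1}^n\lambda_ic_{ij}(t)$ is the same for $j=1,\dots,n$.*

*If $\mathcal G=L^2(\Omega_{T_0})$ and (D) holds, one can take $\mathcal N=\emptyset$.*

Condition (iii) says that $X_0-\sum_i\lambda_iX_i$ is uncorrelated with $Z$ on the window. So (ii) and (iii) are equivalent for every $T$, and they imply (i). We derive (ii) from (i) through four lemmas.

Let $U_s$ be the unitary group that shifts the argument of the centered process by $s$. Then $U_sY[u]=Y[u(\cdot-s)]$ and $U_sP_O=P_{O+s}U_s$. For a fixed $T$ we write

$$\Delta_h=P_T-P_{T-h}.$$

Thus $\|\Delta_h\xi\|_{\mathbb P}^2$ is the increase in the prediction variance of $\xi$ when the data in $\Omega_T\setminus\Omega_{T-h}$ are discarded.

*Regular windows.* Let $W$ be a component of $(Y,Z)$. We say that $T$ is *regular for $W$* if, for every $R>0$,

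$$\int_{\Omega_R}\|(P_{T+h}-P_{T-h})W(t)\|_{\mathbb P}^2\,dt=O(h)\qquad(h\downarrow0).\tag{5}$$

For a vector process we require this of each component. By the Cauchy–Schwarz inequality, (5) gives $\|\Delta_hW[\phi]\|^2_{\mathbb P}=O(h)$ for all $\phi\in C_c^\infty(\mathbb R^p)$.

**Lemma 3.** *Almost every $T>0$ is regular for $(Y,Z)$. Under (D), every $T>0$ is.*

*Proof.* Let $v_T(t)=\|W(t)-P_TW(t)\|^2_{\mathbb P}$. The integral in (5) equals $\int_{\Omega_R}(v_{T-h}-v_{T+h})$. The monotone functions $T\mapsto\int_{\Omega_R}v_T$, $R\in\mathbb N$, are all differentiable at almost every $T$. This proves the first claim.

The range of $P_T$ is the closed span of the $Z_i(t)$, $t\in\Omega_T$. Under (D), dividing all arguments of a finite linear combination of values of $(Y,Z)$ by $r\in[1,2]$ multiplies its variance by at most $r^{p+\kappa}$. With $r=(T+h)/(T-h)$ we obtain $v_{T-h}(t/r)\le r^{p+\kappa}v_{T+h}(t)$, and so

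$$\int_{\Omega_{R/r}}v_{T-h}\le r^\kappa\int_{\Omega_R}v_{T+h}.$$

Since $r=1+O(h)$ and both integrands are at most $\operatorname{Var}W(0)$, (5) follows. $\square$

*A commutator inequality.* The next lemma bounds the failure of $P_T$ to commute with differentiation by the information in the boundary layer.

**Lemma 4.** *For every $T>0$, $u\in C_c^\infty(\mathbb R^p)$, $\phi\in C_c^\infty(\mathbb R^p)^q$ and $j\le p$,*

$$\big|\langle P_TY[\partial_ju],Z[\phi]\rangle_{\mathbb P}+\langle P_TY[u],Z[\partial_j\phi]\rangle_{\mathbb P}\big|\le\frac2\rho\liminf_{h\downarrow0}\frac{\|\Delta_hY[u]\|_{\mathbb P}\,\|\Delta_hZ[\phi]\|_{\mathbb P}}{h}.\tag{6}$$

*Proof.* Put $\xi=Y[u]$, $\eta=Z[\phi]$ and $Q=P_{T-h/2}$. Let $s$ be the vector of length $\rho h/2$ in the $j$-th coordinate direction. By (2), the projections $Q$ and $U_{-s}QU_s$ both lie between $P_{T-h}$ and $P_T$. Their difference has norm at most one, and is unchanged when multiplied on either side by $\Delta_h$. Hence

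$$\big|\langle Q(U_s-I)\xi,U_s\eta\rangle_{\mathbb P}+\langle Q\xi,(U_s-I)\eta\rangle_{\mathbb P}\big|=\big|\langle(U_{-s}QU_s-Q)\xi,\eta\rangle_{\mathbb P}\big|\le\|\Delta_h\xi\|_{\mathbb P}\|\Delta_h\eta\|_{\mathbb P}.$$

Divide by $|s|$ and let $h\downarrow0$. Then $Q\to P_T$ strongly, $(U_s-I)\xi/|s|\to-Y[\partial_ju]$ and $(U_s-I)\eta/|s|\to-Z[\partial_j\phi]$. $\square$

*Continuous functionals.* The Hilbert structure enters in the following lemma.

**Lemma 5.** *For almost every $T<T_0$, every continuous linear functional $b$ on $\mathcal G_T^q$ satisfies $\|\Delta_hb(Z)\|_{\mathbb P}^2=o(h)$. If $\mathcal G=L^2(\Omega_{T_0})$, this holds for every $T<T_0$.*

*Proof.* The map $S:b\mapsto b(Z)$, from the dual of $\mathcal G^q$ to $L^2(\mathbb P)$, is Hilbert–Schmidt, because $\|S\|_{HS}^2=\mathbb E\|Z\|^2_{\mathcal G^q}<\infty$. Let $T$ be a point of differentiability of the monotone function $T\mapsto\|P_TS\|_{HS}^2$. Then the operators $h^{-1/2}\Delta_hS$ remain bounded as $h\downarrow0$. Each test function supported in $\Omega_T$ is annihilated by them once $h$ is small. The dual of $\mathcal G_T^q$ embeds isometrically in that of $\mathcal G^q$, and these test functions are dense in it. Hence $h^{-1/2}\Delta_hSb\to0$ for every $b$ in the dual of $\mathcal G_T^q$.

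In the $L^2$ case, let $L=\Omega_T\setminus\Omega_{T-h}$. Then $\|\Delta_hZ[w]\|_{\mathbb P}^2\le\|w\|^2_{L^2(L)}\,|L|\,\mathbb E|Z(0)|^2=o(h)$. $\square$

*Rigidity.* For $\phi\in C_c^\infty(\mathbb R^p)^q$, set $g_\phi(t)=\mathbb E\big[Z(t)Z[\phi]\big]$. This is the convolution of $\phi$ with the covariance function of $Z$. So $g_\phi$ is smooth, and $\partial_jg_\phi=g_{\partial_j\phi}$.

**Lemma 6.** *Let $T$ be regular for $Z$, and let the covariance operator of $Z$ be injective on $L^2(\Omega_{T_0})^q$ for some $T_0>T$. Let $\mathcal B$ be a Hilbert space, continuously embedded in the distributions on $\Omega_T$ and containing the restrictions of $C^\infty(\mathbb R^p)$. Suppose that a bounded $A:\mathcal B^q\to\mathcal B$ satisfies*

$$\langle P_TY[u],Z[\phi]\rangle_{\mathbb P}=(Ag_\phi)[u],\qquad u\in C_c^\infty(\Omega_T),\ \phi\in C_c^\infty(\mathbb R^p)^q.\tag{7}$$

*If $\liminf_{h\downarrow0}\|\Delta_hY[u]\|_{\mathbb P}^2/h=0$ for every $u\in C_c^\infty(\Omega_T)$, then statement (ii) of Theorem 2 holds.*

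*Proof.* Fix $u$ and $j$, and define

$$\ell(g)=(Ag)[\partial_ju]+(A\partial_jg)[u],\qquad g\in C^\infty(\mathbb R^p)^q.$$

The restriction map $C^\infty(\mathbb R^p)\to\mathcal B$ is continuous by the closed graph theorem. So $\ell$ is a distribution supported in $\overline\Omega_T$. By regularity and the last hypothesis, the right side of (6) is zero. With (7), this gives $\ell(g_\phi)=0$ for every $\phi$.

Let $\theta$ be an even mollifier with support so small that $w=\theta*\ell$ belongs to $C_c^\infty(\Omega_{T_0})^q$. Then

$$\|Z[w]\|_{\mathbb P}^2=g_w[w]=\ell(\theta*g_w)=\ell(g_{\theta*w})=0.$$

Injectivity gives $w=0$, and shrinking the mollifier gives $\ell=0$. Therefore $\partial_jA_ig=A_i\partial_jg$ on $\Omega_T$ for all $i$, $j$ and smooth scalar $g$.

Complexify $\mathcal B$, and apply this identity to $e_z(t)=e^{z\cdot t}$, $z\in\mathbb C^p$. It shows that $e_{-z}A_ie_z$ has zero gradient, so $A_ie_z=\lambda_i(z)e_z$. The function $\lambda_i$ is entire, since locally it equals $(A_ie_z)[u]/e_z[u]$ for a suitable $u$. It is bounded by $\|A_i\|$, since its values are eigenvalues. By Liouville's theorem it is a constant, which is real because $\lambda_i(0)$ is.

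The exponentials span a dense subspace of $C^\infty(\mathbb R^p)$, so $A_ig=\lambda_ig$ for all smooth $g$. Now (7) says that $P_TY[u]-\sum_{i\le q}\lambda_iZ_i[u]$ is orthogonal to every $Z[\phi]$. It lies in the range of $P_T$, and so vanishes. $\square$

*Proof of Theorem 2.* Let $\mathcal N$ consist of the $T$ that are not regular for $Z$ or are exceptional in Lemma 5. By Lemmas 3 and 5 it is null, and it is empty when $\mathcal G=L^2$ and (D) holds. Let $T\notin\mathcal N$, and suppose $\widehat Y=AZ$ with $A:\mathcal G_T^q\to\mathcal G_T$ bounded.

For $u\in C_c^\infty(\Omega_T)$, the functional $b(g)=(Ag)[u]$ is continuous and $P_TY[u]=b(Z)$. Exchanging $b$ with the expectation in $\mathbb E\big[b(Z)Z[\phi]\big]$ gives (7). Lemma 5 gives $\|\Delta_hY[u]\|^2_{\mathbb P}=\|\Delta_hb(Z)\|^2_{\mathbb P}=o(h)$. Lemma 6 then yields (ii). $\square$

*Sharpness.* The Hilbert structure cannot be dropped, and neither can the null set for a general geometry. Take $n=2$, $\Omega=(-1,1)$ and $T_0=3/2$. Let $X_2$ and $Z$ be independent centered processes with covariance $e^{-|t|}$, and let $Y(t)=Z(t+3)$. The Markov property gives $\widehat Y(t)=e^{T-t-3}Z(T)$ on $\Omega_T$. This operator is not scalar, yet it is bounded on $C[-T,T]$ for every $T<T_0$. At $T=1$ it is also bounded in the geometry obtained by completing the smooth functions under the squared norm

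$$g(1)^2+\int_{-3/2}^{3/2}|g(t)-g(1)|^2\,|t-1|^{-3/2}dt.$$

That space embeds injectively in $L^2$, because the weight is not integrable. It contains the paths, because $\mathbb E|Z(t)-Z(1)|^2\le2|t-1|$.

## 6. Finite-dimensional approximations: sharp rates

In this section $\mathcal H=L^2(\Omega_T)$, and unmarked norms are $L^2$ norms or the corresponding operator norms. With $\langle\tau\rangle=(1+|\tau|^2)^{1/2}$, we assume a Matérn-type spectrum.

**(M)** For some $\alpha\ge p+1$ and $0<c\le C<\infty$, one has $c\langle\tau\rangle^{-\alpha}I\preceq f(\tau)\preceq C\langle\tau\rangle^{-\alpha}I$ for all $\tau$.

The Matérn smoothness is $\nu=(\alpha-p)/2$. We put $a=\alpha/2$. The constants in $\lesssim$ and $\asymp$ may depend on the law of $(X_0,\dots,X_n)$, on the window and on the chosen family of bases.

Let $D_K$ be an orthogonal projection of rank $K$, applied to vectors componentwise. Ordinary Cokriging of the $K$ coefficients, which solves Problem 4 of Menafoglio and Petris (2016), gives

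$$X^{K*}=D_KX_n+\mathbb E[D_KY\,|\,D_KZ].$$

We take $m=0$ and study $\operatorname{err}(D_K)=\mathbb E\|X^*-X^{K*}\|^2$. A nonzero mean only adds $\|(I-D_K)m\|^2$.

### *6.1. Bounded operators and standard bases*

Let $H^a(\Omega_T)$ be the space of restrictions of the Sobolev space $H^a(\mathbb R^p)$. We call a sequence $(D_K)$ *uniform* if it satisfies the Bernstein inequality

$$\|g\|_{H^a(\Omega_T)}\lesssim K^{a/p}\|g\|,\qquad g\in\operatorname{ran}D_K.\tag{8}$$

For curves, (8) holds for the Fourier basis, and for splines of a fixed degree $k\ge a$ and class $C^{k-1}$ on equispaced knots. This follows by interpolation from the classical inequalities of integer order.

**Theorem 7.** *Assume (S) and (M). Let $T$ be regular for $(Y,Z)$, as almost every $T$ is, and every $T$ under (D). Suppose that Operatorial Kriging on $\Omega_T$ differs from Trace-Kriging. Then, as $M,K\to\infty$:*

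*(a) $\inf\{\mathcal E(A):\|A\|\le M\}\asymp M^{-2/(\alpha-1)}$;*

*(b) every uniform sequence has $\operatorname{err}(D_K)\gtrsim K^{-1/p}$;*

*(c) the projections on the first $K$ principal components of $X_1$ have $\operatorname{err}(D_K)\asymp K^{-1/p}$;*

*(d) the infimum of $\operatorname{err}(D_K)$ over all orthogonal projections of rank $K$ is of order $K^{1-\alpha/p}$.*

The proof occupies the rest of this subsection. Throughout, $h>0$ is small, and $\|\cdot\|_{-a}$ is the norm of $H^{-a}(\mathbb R^p)$.

*The boundary layer is informative.* By (M),

$$\|Y[u]\|_{\mathbb P}\asymp\|u\|_{-a},\qquad\|X_n[u]+Z[w]\|_{\mathbb P}\asymp\|u\|_{-a}+\|w\|_{-a}.\tag{9}$$

So $Z[\cdot]$ extends to $H^{-a}(\mathbb R^p)^q$ and is injective. Let $\widetilde H_T$ be the closure of $C_c^\infty(\Omega_T)$ in $H^{-a}(\mathbb R^p)$. Its dual is $H^a(\Omega_T)$, and the range of $P_T$ is $Z[\widetilde H_T^q]$. Thus $P_TY[u]=Z[Bu]$ for a bounded $B:\widetilde H_T\to\widetilde H_T^q$.

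The adjoint $B'$ satisfies (7) with $\mathcal B=H^a(\Omega_T)$. Since the conclusion of Lemma 6 is false by assumption, there are $c_0>0$ and $u_0\in C_c^\infty(\Omega_T)$, with $\|u_0\|=1$, such that

$$\|\Delta_hY[u_0]\|_{\mathbb P}^2\ge c_0h\qquad\text{for all small }h.\tag{10}$$

*Extrapolation into the layer.* We claim that

$$\|(I-P_{T-h})Z[w]\|_{\mathbb P}\lesssim h^a\|w\|,\qquad w\in L^2(\Omega_{T+h})^q.\tag{11}$$

By a finite covering, we may assume that $w$ is supported in a fixed ball of radius $\rho T/4$, with center $t_*$. Put $v=-4t_*/T$ and fix an integer $k\ge a$. For $t\in\Omega_{T+h}$ in this ball and $1\le j\le k$, (2) gives

$$t+jhv=(1-4jh/T)\,t+(4jh/T)(t-t_*)\in\Omega_{T+h-3jh}\subset\Omega_{T-h}.$$

Hence $\tilde w=\sum_{j=0}^k(-1)^j\binom kjw(\cdot-jhv)$ differs from $w$ by an element of $L^2(\Omega_{T-h})^q$. The left side of (11) is therefore at most

$$\|Z[\tilde w]\|_{\mathbb P}\lesssim\sup_\tau|1-e^{\mathrm ihv\cdot\tau}|^k\langle\tau\rangle^{-a}\,\|w\|\lesssim h^a\|w\|.$$

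*Lower bound in (a).* Let $w\in L^2(\Omega_T)^q$ with $\|w\|\le M$. Applying $\Delta_h$ and using (10) and (11), we get $\|P_TY[u_0]-Z[w]\|_{\mathbb P}\ge\sqrt{c_0h}-C_1h^aM$. Choosing $h=\varepsilon M^{-2/(\alpha-1)}$, with $\varepsilon$ small and fixed, gives

$$\|P_TY[u_0]-Z[w]\|_{\mathbb P}^2\gtrsim M^{-2/(\alpha-1)}.\tag{12}$$

For $w=A'u_0$, the left side is at most $\mathcal E(A)$.

*Upper bound in (a).* We construct Hilbert–Schmidt operators $A_h$ with

$$\mathcal E(A_h)\lesssim h,\qquad\|A_h\|_{HS}\lesssim h^{1/2-a}.\tag{13}$$

Define $\ell_{h,t}\in\widetilde H_{T-h}^q$ by $Z[\ell_{h,t}]=P_{T-h}Y(t)$. For $|s|\le\rho h$, the identity $U_sP_{T-h}Y(t)=P_{\Omega_{T-h}+s}Y(t+s)$ and (2) give

$$\|U_sZ[\ell_{h,t}]-P_TY(t)\|_{\mathbb P}\le\|Y(t+s)-Y(t)\|_{\mathbb P}+\|\Delta_{2h}Y(t)\|_{\mathbb P}.$$

Since $\alpha\ge p+1$, the square of the first term on the right is $\lesssim\int\min(1,|s||\tau|)^2|\tau|^{-p-1}d\tau\lesssim h$. Using (5) for the second term and averaging over $s$, we obtain

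$$\int_{\Omega_T}\|Z[\mu*\ell_{h,t}]-P_TY(t)\|_{\mathbb P}^2\,dt\lesssim h,\tag{14}$$

uniformly over probability measures $\mu$ supported in $\{|s|\le\rho h\}$.

We mollify with an infinite convolution, as in Rvachev (1990). Let $\zeta_0,\zeta_1,\dots$ be independent, with a common smooth density supported in $\{|s|\le\rho\}$. Let $\varphi_h$ be the density of $h\sum_{j\ge1}2^{-j}\zeta_j$, and let $\mu_h$ be the law of $h\zeta_0$. Then $\varphi_h=h^{-p}\varphi_1(\cdot/h)$ is smooth and supported in $\{|s|\le\rho h\}$, and

$$\varphi_{2h}=\varphi_h*\mu_h,\qquad\|\varphi_h*\ell\|\lesssim h^{-a}\|\ell\|_{-a}.$$

By (2), $\varphi_h*\ell_{h,t}$ is supported in $\Omega_T$. We set $(A_hg)(t)=g[\varphi_h*\ell_{h,t}]$. The first bound in (13) is then a case of (14).

The kernel of $A_{2h}-A_h$ is $\varphi_h*(\mu_h*\ell_{2h,t}-\ell_{h,t})$. Applying (14) at scales $2h$ and $h$, together with (9), gives $\|A_{2h}-A_h\|_{HS}\lesssim h^{1/2-a}$. We sum this bound over dyadic scales, up to a fixed scale at which the norm is bounded. As $a>1/2$, the second bound in (13) follows. Taking $h\asymp M^{-2/(\alpha-1)}$ proves (a).

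*Proof of (b).* There is $w\in(\operatorname{ran}D_K)^q$ such that

$$(X^*-X^{K*})[u_0]=X_n[(I-D_K)u_0]+Z[Bu_0-w].$$

By (9), $\operatorname{err}(D_K)\gtrsim\delta^2$, where $\delta=\|P_TY[u_0]-Z[w]\|_{\mathbb P}$. Put $h=K^{-1/p}$. If $\delta^2\ge h$, we are done. Otherwise let $w_1=A_h'u_0$. By (9) and (13), $\|w_1\|\lesssim h^{1/2-a}$ and $\|w-w_1\|_{-a}\lesssim h^{1/2}$. Then (8) gives

$$\|w\|^2\lesssim\|w\|\|w_1\|+\|w\|_{H^a(\Omega_T)}\|w-w_1\|_{-a}\lesssim h^{1/2-a}\|w\|.$$

So (12) applies with $M\asymp h^{1/2-a}$, and yields $\delta^2\gtrsim h$.

*Proof of (c) and (d).* We have $X^*-X^{K*}=(I-D_K)X^*+D_K(\widehat Y-\mathbb E[\widehat Y|D_KZ])$. Hence, for every bounded $A$,

$$\mathbb E\|(I-D_K)X^*\|^2\le\operatorname{err}(D_K)\le\mathbb E\|(I-D_K)X^*\|^2+\mathcal E(AD_K).\tag{15}$$

By (M) and (9), the covariance operators of $X_1$ and of $X^*$ both have quadratic forms comparable to $\|u\|_{-a}^2$. On a ball, the $k$-th eigenvalue of this form is of order $k^{-\alpha/p}$, because the embedding $H^a\to L^2$ has singular values of order $k^{-a/p}$ (Edmunds and Triebel, 1996). By the min–max principle, the same holds on $\Omega_T$, which lies between two balls. So the eigenpairs $(\gamma_k,\psi_k)$ of the covariance of $X_1$ satisfy $\gamma_k\asymp k^{-\alpha/p}$. It also follows that

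$$\mathbb E\|(I-D_K)X^*\|^2\gtrsim K^{1-\alpha/p}\tag{16}$$

for every $D_K$, and that this expectation is $\lesssim J^{1-\alpha/p}$ whenever $\operatorname{ran}D_K$ contains $\psi_1,\dots,\psi_J$.

Let $D_K$ project on $\psi_1,\dots,\psi_K$. For $g$ in its range, $|g[u]|\lesssim\gamma_K^{-1/2}\|g\|\|u\|_{-a}$. By duality this is (8), so (b) applies. The covariance operator of $(I-D_K)Z$ has norm $\lesssim\gamma_{K+1}$. With $h=K^{-1/p}$, (13) gives

$$\mathcal E(A_hD_K)\lesssim\mathcal E(A_h)+\gamma_{K+1}\|A_h\|_{HS}^2\lesssim h.$$

Since $K^{1-\alpha/p}\le h$, (15) proves (c).

The lower bound in (d) follows from (15) and (16). For the upper bound, let $J=\lfloor K/n\rfloor$. Choose $w_1,\dots,w_J\in L^2(\Omega_T)^q$ with $\sum_k\|P_TY[\psi_k]-Z[w_k]\|_{\mathbb P}^2\le K^{1-\alpha/p}$. Let the range of $D_K$ contain $\psi_1,\dots,\psi_J$ and all components of the $w_k$, at most $nJ$ functions in total. The operator $Ag=\sum_{k\le J}g[w_k]\psi_k$ satisfies $AD_K=A$ and $\mathcal E(A)\lesssim K^{1-\alpha/p}+\sum_{k>J}\gamma_k$. Now (15) proves (d). $\square$

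### *6.2. A graded discretization*

The basis used for (d) depends on the cross-covariances. For curves, a fixed basis attains the same rate if its resolution increases toward the endpoints. We borrow the idea of grading from boundary element methods (e.g., von Petersdorff and Stephan, 1990).

**Theorem 8.** *Let $\Omega=(-1,1)$ and $T>0$. Assume (S), (M) and $\|f^{(j)}(\tau)\|\le C_j\langle\tau\rangle^{-\alpha-j}$ for all $j\ge1$. Fix $\beta\ge\alpha$ and an integer $k\ge\alpha/2$. For $K=2kN$, let $D_K$ project on the possibly discontinuous piecewise polynomials of degree less than $k$ with knots*

$$\pm T\big(1-(j/N)^\beta\big),\qquad j=0,\dots,N.$$

*Then $\operatorname{err}(D_K)\asymp K^{1-\alpha}$.*

The hypotheses give $\tau f'(\tau)\preceq\kappa f(\tau)$ for some $\kappa$. So (D) holds, and $T$ is regular. The proofs of (11), (13), (15) and (16) did not use (10), so these estimates are available. In particular, only the upper bound remains to be proved.

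Put $h=TN^{-\beta}$ and $d(t)=T-|t|$. Partition $\Omega_T$ into the layers $L_{4h}=\{d\le4h\}$ and $L_x=\{x/2<d\le x\}$, where $x=8h,16h,\dots$ and $x<2T$.

*Size of the weights in each layer.* We claim that

$$\|A_h'u\|_{L^2(L_x)}\lesssim x^{1/2-a}\|u\|,\qquad u\in L^2(\Omega_T).\tag{17}$$

For $x=4h$ this follows from (13). For $x\ge8h$, let $\|u\|=1$ and write $A_h'u=\varphi_h*\ell$, where $Z[\ell]=P_{T-h}Y[u]$. The function $\chi(t)=\mathbb E\big[Z(t)(Y[u]-Z[\ell])\big]$ vanishes on $\Omega_{T-h}$. In terms of the blocks of the spectral density of $(Y,Z)$, its Fourier transform is $\hat\chi=f_{ZY}\hat u-f_{ZZ}\hat\ell$. Thus $\|\chi\|_{L^2(\mathbb R)}\lesssim1$ and

$$\hat\ell=f_{ZZ}^{-1}f_{ZY}\hat u-f_{ZZ}^{-1}\hat\chi.\tag{18}$$

The first term has $L^2$ norm $\lesssim1$. The $j$-th derivative of $f_{ZZ}^{-1}$ is $O(\langle\tau\rangle^{\alpha-j})$ for every $j$. The inverse Fourier transform of such a symbol agrees, away from the origin, with a function $G$ satisfying $\|G(t)\|\lesssim|t|^{-1-\alpha}$ (Stein, 1993, Chapter VI, Section 4). On $\Omega_{T-h}$, the second term of (18) therefore corresponds to the convergent integral $G*\chi$.

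For small $y\ge h$ and $w\in L^2(\Omega_{T+y})^q$, (5) and (11) give

$$|\chi[w]|=\big|\langle(P_{T+y}-P_{T-h})Y[u],Z[w]\rangle_{\mathbb P}\big|\le\|(P_{T+y}-P_{T-y})Y[u]\|_{\mathbb P}\,\|(I-P_{T-y})Z[w]\|_{\mathbb P}\lesssim y^{a+1/2}\|w\|.$$

For $y$ bounded away from zero, the same bound follows from $\|\chi\|_{L^2(\mathbb R)}\lesssim1$. Inside $\Omega_{T+y}$, the support of $\chi$ has measure at most $4y$. Hence $\int_{\Omega_{T+y}}|\chi|\lesssim y^{a+1}$ for all $y\ge h$.

If $d(t)\ge2h$, the support of $\chi$ is at distance at least $d(t)/2$ from $t$. Splitting the integral along the windows $\Omega_{T+y}$, $y=2^jd(t)$, we get

$$|(G*\chi)(t)|\lesssim\sum_{j\ge0}\big(2^jd(t)\big)^{-1-\alpha}\big(2^jd(t)\big)^{a+1}\lesssim d(t)^{-a}.$$

On $L_x$, convolution with $\varphi_h$ involves only points with $d\ge x/4\ge2h$. So $\|\varphi_h*\ell\|_{L^2(L_x)}\lesssim1+x^{1/2-a}$, which proves (17).

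*Local approximation.* On a cell of length $\delta$, the projection $D_K$ reproduces polynomials of degree less than $k$, and its norm on $L^\infty$ depends only on $k$. It therefore approximates $e^{\mathrm i\tau t}$ on the cell with error $\lesssim\min(1,\delta|\tau|)^k$. For $t$ in the cell, and $W$ equal to $X_1$ or a component of $Z$,

$$\mathbb E|(W-D_KW)(t)|^2\lesssim\int\min(1,\delta|\tau|)^{2k}|\tau|^{-\alpha}d\tau\lesssim\delta^{\alpha-1}.\tag{19}$$

All cells have length $\lesssim1/N$. Since $X^*$ and $X_1$ have comparable covariances, $\mathbb E\|(I-D_K)X^*\|^2\lesssim N^{1-\alpha}$.

*Summation over the layers.* The cells that meet $L_x$ have length $\lesssim x^{1-1/\beta}/N$. By (17), (19) and the triangle inequality,

$$\big(\mathbb E\|A_h(I-D_K)Z\|^2\big)^{1/2}\lesssim\sum_xx^{1/2-a}\,x^{1/2}\Big(\frac{x^{1-1/\beta}}N\Big)^{a-1/2}=N^{1/2-a}\sum_xx^{\frac12-\frac{\alpha-1}{2\beta}}\lesssim N^{1/2-a}.$$

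The last step holds because the sum is dyadic and its exponent is positive. Also $\mathcal E(A_h)\lesssim h\lesssim N^{-\alpha}$. So $\mathcal E(A_hD_K)\lesssim N^{1-\alpha}$, and (15) completes the proof. $\square$

## 7. Discussion: consequences for applications

We first check that the discontinuous alternative occurs for a standard model.

**Corollary 9.** *Let $X_i(t)=F(\boldsymbol s_i,t)$, where $F$ is a centered isotropic Matérn field of smoothness $\nu>0$ in the joint variable $(\boldsymbol s,t)$. Suppose that $\boldsymbol s_0,\dots,\boldsymbol s_n$ are distinct and that the distances $|\boldsymbol s_0-\boldsymbol s_j|$, $j\ge1$, are not all equal. Then Kriging is discontinuous on $L^2(\Omega_T)$ for every $T$, and on $\mathcal G_T$ for almost every $T$, for each geometry $\mathcal G$ containing the data. If $\nu\ge1/2$, Theorem 7 applies for every $T$ with $\alpha=2\nu+p$, and so does Theorem 8 when $\Omega=(-1,1)$.*

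*Proof.* Rescale to unit range. Integrating out the spatial frequency gives

$$f_{ij}(\tau)=c\,\langle\tau\rangle^{-2\nu-p}\,\mathcal M\big(\langle\tau\rangle|\boldsymbol s_i-\boldsymbol s_j|\big),$$

where $\mathcal M$ is the Matérn correlation of smoothness $\nu+p/2$. The matrix formed by the last factor is positive definite. Its off-diagonal entries decay exponentially in $|\tau|$, with all their derivatives. This gives injectivity, the bounds in (M) and the derivative bounds. Condition (D) holds with $\kappa=0$, because the joint spectral density decreases in $|\tau|$.

Suppose that (iii) of Theorem 2 holds. The $c_{ij}$ are analytic functions of $|t|>0$, so (iii) extends to all $t$ and passes to the Fourier transforms. The functions $r\mapsto\mathcal M(rx)$, $x\ge0$, are linearly independent on $[1,\infty)$, since they decay at distinct exponential rates. Hence the signed measure

$$\delta_{|\boldsymbol s_0-\boldsymbol s_j|}-\sum_{i=1}^n\lambda_i\delta_{|\boldsymbol s_i-\boldsymbol s_j|}$$

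does not depend on $j$. Its atom at zero forces $\lambda_j=1/n$. Its only positive atom is then at $|\boldsymbol s_0-\boldsymbol s_j|$, so these distances are equal, contrary to the hypothesis. $\square$

For example, take curves with $\nu=5/2$. The first $K$ principal components leave out a fraction of order $K^{-5}$ of the variance, but the resulting predictor has approximation error of order $K^{-1}$. The fraction of explained variance is therefore a poor guide to the choice of $K$ for Cokriging. The graded basis restores the order $K^{-5}$.

Menafoglio and Petris (2016, Subsection 6.2) argue that Cokriging and Trace-Kriging coincide when $K\le n$, by expanding the Cokriging predictor in the observations. The coefficients of that expansion depend on the data, whereas Trace-Kriging weights are deterministic, and the equivalence fails in general. Two independent coordinates with different scalar Kriging weights give a counterexample with $K=2$. For the undiscretized problem, and in the setting of Theorem 2, the condition for equivalence is continuity.

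The proof of Theorem 2 involves only the pair $(Y,Z)$. It therefore applies to Simple Kriging and to function-on-function regression. Let $Y$ and $Z$ be centered, jointly stationary, mean-square continuous Gaussian processes, with the covariance of $Z$ injective on every window. For almost every $T$, a model $Y=AZ+\varepsilon$ on $\Omega_T$, with $A$ bounded on $L^2$ and $\varepsilon$ uncorrelated with $Z$, can hold only with scalar coefficients. In particular, it cannot hold with a nonzero square-integrable kernel. The same lemmas apply to forecasting.

**Corollary 10.** *Let $Z$ be a centered, stationary, mean-square continuous real Gaussian process on $\mathbb R$. For almost every $T$, and every $T$ under (D), the following holds for all $L>0$. If the best forecast of $Z$ on $(T,T+L)$ from its values on $(-T,T)$ is a bounded operator between the $L^2$ spaces, then the forecast error is zero.*

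*Proof.* Let $T$ be regular for $Z$, and take $Y=Z$. By the $L^2$ case of Lemma 5, the right side of (6) vanishes for $u\in C_c^\infty(T,T+L)$. So the continuous function $\Xi(t,s)=\langle P_TZ(t),Z(s)\rangle_{\mathbb P}$ satisfies $(\partial_t+\partial_s)\Xi=0$ on $(T,T+L)\times\mathbb R$, in the sense of distributions. Hence $\|P_TZ(t)\|_{\mathbb P}^2=\Xi(t,t)=\Xi(T,T)=\operatorname{Var}Z(t)$ for $t\in(T,T+L)$. $\square$

Thus, for almost every segment length, the consecutive segments of such a process satisfy no finite-order autoregression with bounded operators on $L^2$ and nonzero innovations. This is consistent with the Ornstein–Uhlenbeck example of Bosq (2000), in which the norm includes a point mass at the end of the segment.

## 8. Conclusion and open questions

For Gaussian fields with an injective covariance operator on a bounded convex domain, we reached the following conclusions.

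1. Operatorial Kriging is continuous in $L^2$ on all sub-windows exactly when it is point-wise Kriging.

2. Under (S), in any geometry containing the data and for almost every window size, it is continuous exactly when it is Trace-Kriging. In this setting, measurable linear transformations are needed whenever operator weights give any improvement.

3. Under (S) and (M), on regular windows where Trace-Kriging is not optimal, principal component Cokriging converges at the rate $K^{-1/p}$, and no uniform basis does better. The optimal rate is $K^{1-\alpha/p}$. For curves, a graded basis attains it under derivative bounds on the spectral density.

4. These rates refer to a fixed design and a known covariance. We have not determined how their constants depend on the design, nor the cost of estimating the covariance. We also leave open whether the exceptional set in Theorem 2 is empty for Sobolev geometries under (D).
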